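\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{TrimCaching Revisited: A Short Proof of the $(1-\epsilon)/2$ Guarantee for a Fixed Number of Shared Parameter Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge server that caches several AI models needs only one copy of the parameter blocks they have in common. Qu et al. gave a $(1-\epsilon)/2$-approximation algorithm for the resulting placement problem. Its running time is linear in the number of server--model pairs when the number of shared blocks and the total request probability, measured in units of its precision, are constants. In this paper, we give a short, self-contained proof of this result. Each server scans the library once and maintains a single list of caches. One exchange step then takes the place of the reduction to knapsack instances, the dynamic programming tables, and the separate rounding analysis. Together with the classical counting argument for greedy placement, it yields the ratio $1/(2+\epsilon)$ within the original time bound. We also prove the guarantee for the original algorithm directly. Finally, if models share only their bottom layers, the same scan takes polynomial time for every fixed $\epsilon>0$, however many blocks are shared.
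\end{abstract}

\section{Introduction}
Models fine-tuned from a common backbone contain many identical parameters, so the storage needed by a set of models is the size of a union of parameter blocks. Qu, Lin, Liu, Chen, and Huang~\cite{trim} formulated the problem of placing $I$ such models on $M$ edge servers to maximize the cache hit ratio of $K$ users. Their main result \cite[Theorems 1 and 2]{trim} is a $(1-\epsilon)/2$-approximation in time $O(2^{\beta}PMI)$. Here $\beta$ is the number of shared blocks, and $P$ is the sum of the request probabilities divided by their granularity. Treating $\beta$ and $P$ as constants, they state the bound as $O(MI)$.

Their proof has five parts. Filling the servers one at a time, each optimally, achieves half of the optimum. The problem of one server reduces to $2^\beta$ knapsack instances. Dynamic programming (DP) solves each instance. Rounding the profits costs a factor $1-\epsilon$ per server. Lastly, the rounded run is compared with the exact run.

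In this paper, we show that two short propositions suffice. The useful observation is that a partly filled cache affects the cost of later models only through the blocks that it has in common with them. If two partial caches agree on these blocks and have nearly the same value, the smaller one can replace the other in every completion. This single exchange deals with sharing, capacity, and approximation together. We make three contributions.

\begin{enumerate}
\item We prove the main result of~\cite{trim} with a simpler single-server routine (Theorems~\ref{thm:time} and~\ref{thm:ratio}). For $\epsilon\in[0,1]$ and finite-precision request probabilities, the ratio is $1/(2+\epsilon)\ge(1-\epsilon)/2$ and the operation count is $O(2^\beta PMI)$. For fixed $\beta$ and $\epsilon>0$, the count is also polynomial in $M$, $K$, $I$, and $1/\epsilon$, independently of $P$.
\item Since \cite[Theorem 2]{trim} is worded for a particular algorithm, TrimCaching Spec, we prove it for that algorithm as well (Theorem~\ref{thm:spec}). Our proof does not compare the rounded and exact runs, and we show by example that this comparison can fail.
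\item If models share only their bottom layers, we obtain the ratio $1/(2+\epsilon)$ for $\epsilon\in(0,1]$ in time polynomial in the input size and $1/\epsilon$, with no bound on $\beta$ (Theorem~\ref{thm:prefix}).
\end{enumerate}

Section II discusses earlier work, and Sections III and IV state the model and the problem. The whole proof of the main result is in Sections V-A and V-B, while Section V-C treats the original algorithm. Section VI drops the bound on $\beta$, Section VII gives the example, and Section VIII concludes.

\section{Related Work}
Content placement on servers with overlapping coverage is commonly treated as a submodular maximization problem~\cite{femto}. The parameter-sharing version is due to~\cite{trim}. Its extended version~\cite{trimlong} retains the combination of successive greedy placement, enumeration of shared blocks, and rounded DP. Filling the servers one at a time is an instance of the locally greedy method of Fisher, Nemhauser, and Wolsey~\cite{fnw}. Greedy selection with approximate choices was analyzed by Chekuri and Kumar~\cite{ck} for coverage and by Goundan and Schulz~\cite{gs} for submodular functions. Proposition~\ref{prop:count} below is their argument, written for cache hits, and is not new.

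The problem of one server is a set-union knapsack problem; see~\cite{aziz} for an approximation scheme under a laminarity assumption. For the ordinary knapsack problem, the fully polynomial scheme based on rounding is due to Ibarra and Kim~\cite{ik}. Keeping the lightest solution in each interval of values, as we do, is the interval partitioning method described by Sahni~\cite{sahni}, and Woeginger~\cite{woeginger} gives a general theory of such pruning. Remembering only the part of a partial solution that later items can use is also a standard device. It underlies the left-right method of Johnson and Niemi~\cite{jn} for knapsacks on trees. Closest to Section VI, Wang and Buyya~\cite{prefixplace} obtain the ratio $1/2$ for placing tree-structured key-value caches by optimizing one worker at a time exactly.

The shortest earlier route to the theorem that we know is obtained by chaining three results: the greedy bound of~\cite{ck,gs}, the reduction to $2^\beta$ knapsack instances of~\cite{trim}, and a knapsack scheme such as that of~\cite{ik} or~\cite{sahni}. We keep the first link. We remove the reduction and run Sahni's pruning on the caches themselves, where sharing adds only the identity~\eqref{eq:boundary} to its analysis. Our saving over that route thus lies in the single-server part, and we claim no new general technique. None of the cited results is assumed in our proofs.

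\section{Parameter-sharing Model Caching Framework}
\subsection{Network Scenario}
We use the model of~\cite{trim}, with servers $m=1,\dots,M$, users $k=1,\dots,K$, and models $i=1,\dots,I$. A \emph{request} is a pair $(k,i)$ and has probability $p_{k,i}$. Server $m$ \emph{reaches} this request if its end-to-end latency $T_{m,k,i}$ is at most the deadline $\bar T_{k,i}$. We use nothing about the latencies except that they do not depend on the placement.

As in~\cite{trim}, the probabilities are multiples of a common granularity. Dividing by it does not change the hit ratio, so we take the $p_{k,i}$ to be nonnegative integer \emph{weights}. Their sum $P\ge1$ is the quantity $p/\delta_{\min}$ of~\cite{trim}. Users whose weights are all zero are omitted, so $K\le P$.

\subsection{Parameter-sharing Model Library}
Model $i$ is a set $\mathcal J_i$ of parameter blocks with nonnegative sizes, and $d(B)$ is the total size of a set $B$ of blocks. A block is \emph{shared} if it lies in at least two models, and $\beta$ is the number of shared blocks. A \emph{cache} is a set $S$ of models. Its blocks and its storage are
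\begin{equation}
\mathcal J(S)=\bigcup_{i\in S}\mathcal J_i,\qquad g(S)=d(\mathcal J(S)).
\end{equation}
The cache \emph{fits} on server $m$ if $g(S)\le Q_m$, where $Q_m\ge0$ is the capacity of the server. If a cache fits, so do its subsets.

\section{Cache Hit Ratio Maximization Problem}
A \emph{placement} $\mathbf X=(X_1,\dots,X_M)$ assigns a cache to each server. Server $m$ \emph{serves} the request $(k,i)$ if it reaches the request and $i\in X_m$. Let $H(\mathbf X)$ be the total weight of the requests served by at least one server. The problem, called $\mathcal P1.1$ in~\cite{trim}, is
\begin{equation}
\max_{\mathbf X}\ U(\mathbf X)=\frac{H(\mathbf X)}{P}
\quad\text{s.t.}\quad g(X_m)\le Q_m\ \ \forall m.
\end{equation}
Throughout, $\mathbf X^*$ is an optimal placement and $\epsilon\in[0,1]$.

For operation counts, each model is given by its total size and a $\beta$-bit mask of its shared blocks. Arithmetic operations (including floors), mask operations, and array accesses have unit cost.

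\section{Special Case with a Fixed Number of Shared Parameter Blocks}
\subsection{Successive Greedy Placement and the Counting Bound}
We build a placement $\hat{\mathbf X}$ in the order of the servers. The \emph{gain} $u_m(i)$ is the total weight of the requests for model $i$ that server $m$ reaches and that none of the servers $1,\dots,m-1$ serves under $\hat{\mathbf X}$. The gain of a cache is $u_m(S)=\sum_{i\in S}u_m(i)$.

\begin{proposition}\label{prop:count}
For every placement $\hat{\mathbf X}$ and the gains it defines,
\begin{align}
H(\hat{\mathbf X})&=\sum_m u_m(\hat X_m),\label{eq:alg}\\
H(\mathbf X^*)&\le H(\hat{\mathbf X})+\sum_m u_m(X^*_m).\label{eq:opt}
\end{align}
\end{proposition}
\begin{proof}
The sum in \eqref{eq:alg} counts exactly the requests served under $\hat{\mathbf X}$, each at the first server that serves it. A request that is unserved under $\hat{\mathbf X}$, but is served by server $m$ under $\mathbf X^*$, is counted in $u_m(X_m^*)$. This gives \eqref{eq:opt}.
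\end{proof}

\subsection{One Scan and the Exchange Step}
For $S\subseteq\{1,\dots,i\}$, define the \emph{boundary}
\begin{equation}
\partial_iS=\mathcal J(S)\cap\mathcal J(\{i+1,\dots,I\}),
\end{equation}
the set of blocks of $S$ that a later model can reuse. Adding any $R\subseteq\{i+1,\dots,I\}$ costs exactly the blocks of $R$ that are not yet present, so
\begin{equation}\label{eq:boundary}
g(S\cup R)=g(S)+d\bigl(\mathcal J(R)\setminus\partial_iS\bigr).
\end{equation}
Algorithm~\ref{alg:scan} accordingly keeps only the smallest among caches with equal boundaries and similar gains. We call the $i$-th pass through its inner loop \emph{round} $i$.

\begin{algorithm}[!ht]
\caption{Single-scan Placement}\label{alg:scan}
\KwIn{An instance and $\epsilon\in[0,1]$.}
\KwOut{$\hat{\mathbf X}=(\hat X_1,\dots,\hat X_M)$.}
\For{$m=1,\dots,M$}{
 Compute $u_m$. Set $\mathcal L=\{\emptyset\}$ and $\hat X_m=\emptyset$.\\
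 \For{$i=1,\dots,I$}{
  \textbf{Extend:} for each $S\in\mathcal L$, add $S\cup\{i\}$ to $\mathcal L$ if it fits on server $m$.\\
  \textbf{Record:} let $\hat X_m$ be a cache of largest gain in $\mathcal L\cup\{\hat X_m\}$, and set $\theta=1+\lfloor\epsilon\,u_m(\hat X_m)/I\rfloor$.\\
  \textbf{Prune:} give each $S\in\mathcal L$ the label $\bigl(\partial_iS,\lfloor u_m(S)/\theta\rfloor\bigr)$, and keep one cache of least storage for each label.\\
 }
}
\end{algorithm}

\begin{proposition}\label{prop:exchange}
The cache $\hat X_m$ returned by Algorithm~\ref{alg:scan} satisfies $u_m(Y)\le(1+\epsilon)\,u_m(\hat X_m)$ for every cache $Y$ that fits on server $m$.
\end{proposition}
\begin{proof}
Let $V$ be the final value of $u_m(\hat X_m)$. The recorded gain never decreases, so $\theta-1\le\epsilon V/I$ in every round. We modify $Y$ once per round so that, after round $i$, it still fits and $Y\cap\{1,\dots,i\}\in\mathcal L$. This holds for $i=0$.

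In round $i$, write $S=Y\cap\{1,\dots,i\}$ and $R=Y\setminus S$. Since $S\setminus\{i\}$ is listed and $S$ fits, $S$ is listed after the Extend step. Let $S'$ be the cache kept for the label of $S$, and replace $Y$ by $S'\cup R$. We have $\partial_iS'=\partial_iS$ and $g(S')\le g(S)$, so $Y$ still fits by \eqref{eq:boundary}. The gains of $S$ and $S'$ are integers with the same quotient on division by $\theta$, so $Y$ loses at most $\theta-1\le\epsilon V/I$ in gain.

After round $I$, the cache $Y$ is itself listed, so its gain is at most $V$. It has lost at most $\epsilon V$ in total.
\end{proof}

\begin{theorem}\label{thm:time}
Let $W=\min\{P,I/\epsilon\}$, with $W=P$ if $\epsilon=0$. Algorithm~\ref{alg:scan} takes $O\bigl(MI(K+2^\beta W)\bigr)$ operations. In particular, it takes $O(2^\beta PMI)$ operations, which is $O(MI)$ for fixed $\beta$ and $P$.
\end{theorem}
\begin{proof}
A boundary contains only shared blocks. In the Prune step, $u_m(S)\le u_m(\hat X_m)\le P$ and $\theta\ge\max\{1,\epsilon u_m(\hat X_m)/I\}$, so $u_m(S)/\theta\le W$. Hence there are at most $2^\beta(W+1)$ labels, and the next Extend step at most doubles the list.

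Tabulate once the sizes of all sets of shared blocks and, for each $i$, the mask of the shared blocks used after model $i$. Represent a cache by its gain, its storage, its boundary, and a pointer to the cache it extends. These data are updated in $O(1)$ operations, since adding model $i$ to $S$ costs $d(\mathcal J_i)-d(\mathcal J_i\cap\partial_{i-1}S)$ in storage. With an array indexed by labels, each of the $MI$ rounds therefore takes $O(2^\beta W)$ operations. Computing the gains and marking the served requests takes $O(KI)$ per server. Finally, $K\le P$ and $W\le P$.
\end{proof}

\begin{theorem}\label{thm:ratio}
For $\epsilon\in[0,1]$, Algorithm~\ref{alg:scan} returns a feasible placement with
\begin{equation}
U(\hat{\mathbf X})\ge\frac{1}{2+\epsilon}\,U(\mathbf X^*)\ge\frac{1-\epsilon}{2}\,U(\mathbf X^*).
\end{equation}
\end{theorem}
\begin{proof}
Only caches that fit are listed, so $\hat{\mathbf X}$ is feasible. Proposition~\ref{prop:count}, and Proposition~\ref{prop:exchange} with $Y=X_m^*$, give
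\[
H(\mathbf X^*)\le H(\hat{\mathbf X})+(1+\epsilon)\sum_m u_m(\hat X_m)=(2+\epsilon)H(\hat{\mathbf X}).
\]
The second inequality of the theorem holds because $(2+\epsilon)(1-\epsilon)\le2$.
\end{proof}

This completes the proof of the main result. Taking $\epsilon=0$ gives the ratio $1/2$ within the same bound $O(2^\beta PMI)$.

\subsection{The Guarantee for TrimCaching Spec}
We now recall how TrimCaching Spec \cite[Algorithms 1 and 2]{trim} fills server $m$. Let $\tau$ be $\epsilon$ times the least positive gain $u_m(i)$, or $\tau=1$ if $\epsilon=0$ or all gains vanish. Model $i$ receives the \emph{score} $\dot u(i)=\lfloor u_m(i)/\tau\rfloor$. Its \emph{specific size} $s_i$ is the total size of its unshared blocks. Both quantities are extended to caches by summation.

For each set $N$ of shared blocks with $d(N)\le Q_m$, let $i_1,\dots,i_n$ be the models whose shared blocks all lie in $N$.\footnote{We take the description of these models from~\cite{trimlong}. We also read the minimum gain in~\cite{trim} as the minimum positive gain, since the scores would otherwise be undefined when a gain is zero.} The algorithm fills the table
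\[
\mathcal T(e,w)=\min\bigl\{\mathcal T(e-1,w),\ \mathcal T(e-1,w-\dot u(i_e))+s_{i_e}\bigr\},
\]
where $\mathcal T(0,0)=0$ and all other entries with $e=0$ or $w<0$ are infinite. It traces back a candidate $C_N$ from the largest $w$ with $\mathcal T(n,w)\le Q_m-d(N)$. The cache $\hat X_m$ is a candidate of largest gain.

\begin{theorem}\label{thm:spec}
For $\epsilon\in[0,1]$, TrimCaching Spec returns a feasible placement with
\begin{equation}
U(\hat{\mathbf X})\ge\frac{1-\epsilon}{2-\epsilon}\,U(\mathbf X^*)\ge\frac{1-\epsilon}{2}\,U(\mathbf X^*).
\end{equation}
It takes $O(MI)$ operations for fixed $\beta$, $P$, and $\epsilon$.
\end{theorem}
\begin{proof}
A subset of $\{i_1,\dots,i_e\}$ either omits or contains $i_e$. By induction, $\mathcal T(e,w)$ is therefore the least specific size of such a subset with score $w$. Thus $C_N$ has the largest score among the subsets of $\{i_1,\dots,i_n\}$ of specific size at most $Q_m-d(N)$. All these subsets fit, and $X_m^*$ is one of them when $N$ is the set of its shared blocks. Moreover, $(1-\epsilon)u_m(i)\le\tau\dot u(i)\le u_m(i)$ for all $i$ by the choice of $\tau$. For this $N$, we obtain
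\[
u_m(\hat X_m)\ge\tau\dot u(C_N)\ge\tau\dot u(X_m^*)\ge(1-\epsilon)u_m(X_m^*).
\]
Multiplying \eqref{eq:opt} by $1-\epsilon$ and using \eqref{eq:alg} now gives $(1-\epsilon)H(\mathbf X^*)\le(2-\epsilon)H(\hat{\mathbf X})$.

Each server computes its gains in $O(KI)$ operations, where $K\le P$. It then fills at most $2^\beta$ tables with at most $I+1$ rows and $P/\tau+1$ columns, where $\tau=1$ or $\tau\ge\epsilon>0$.
\end{proof}

\section{Beyond the Special Case: Bottom-layer Sharing}
The proof of Theorem~\ref{thm:ratio} does not involve $\beta$, and the length of the list depends only on the boundaries that actually occur. There can be few of these even when $\beta$ is large. We say that a library has \emph{bottom-layer sharing} if each model is given as a sequence of distinct blocks, and any two models containing the same block coincide from their first block up to that one. Any number of rounds of fine-tuning with frozen bottom layers produces such a library.

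\begin{theorem}\label{thm:prefix}
Suppose that the library has bottom-layer sharing, and number its models in lexicographic order. For $\epsilon\in(0,1]$, Algorithm~\ref{alg:scan} achieves the ratio $1/(2+\epsilon)$ and can be implemented in time polynomial in the input size and $1/\epsilon$, for arbitrary $\beta$.
\end{theorem}
\begin{proof}
Let $a\le i<b$. The blocks of $\mathcal J_a\cap\mathcal J_b$ form a common initial segment of models $a$ and $b$. Model $i$ lies between them lexicographically, so it begins with the same segment. The boundary $\partial_iS$ is the union of these segments over $a\in S$ and $b>i$, and is therefore an initial segment of model $i$. Thus at most $(|\mathcal J_i|+1)(I/\epsilon+1)$ caches survive round $i$. Storing them explicitly and comparing their labels pairwise takes polynomial time. The ratio is given by Theorem~\ref{thm:ratio}.
\end{proof}

For one server, this is essentially the tree knapsack problem, for which~\cite{jn} already gives an approximation scheme. The point here is that it needs no separate algorithm or approximation analysis.

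\section{A Numerical Example}
The proof of \cite[Theorem 2]{trim} passes through the claim that the rounded run attains at least $1-\epsilon$ times the hit ratio of the run in which every server is filled optimally. However, the two runs may face different gains from the second server onward, and the claim can fail.

Take two servers of capacity $3$ and four models with no shared blocks and sizes $3,1,1,1$. Each model has one request of positive weight, and these weights are $310,100,109,109$. Server 1 reaches all four requests, while server 2 reaches only the first. The exact run puts models 2, 3, 4 on server 1 and model 1 on server 2, which serves weight $628$. For $\epsilon=0.1$, the scores at server 1 are $31,10,10,10$. The rounded run therefore puts model 1 there, and server 2 gains nothing. It serves weight $310<0.9\cdot628$.

The statement of \cite[Theorem 2]{trim} is nevertheless correct, by Theorem~\ref{thm:spec}. Proposition~\ref{prop:count} avoids the difficulty because it measures the optimum with the gains of the actual run.

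\section{Conclusions}
We proved the $(1-\epsilon)/2$ guarantee for model caching with a fixed number of shared blocks, within the time bound of~\cite{trim}, from one counting bound and one exchange step. The counting bound also gives a direct proof for TrimCaching Spec. Since the exchange needs no enumeration of shared blocks, the same algorithm remains polynomial for fixed $\epsilon>0$ when arbitrarily many bottom layers are shared.

\end{document}
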